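\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\FF{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\DD{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Excursions of a fluid queue fed by the local time\\ of a stationary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluid queue is fed by the local time at level $a$ of a centred stationary Gaussian process of unit variance, and is drained at rate $c$. The process is ergodic, is locally as rough as a fractional Brownian motion, and satisfies a lower bound on its spectral density. It need not be Markov. We prove that busy and idle periods alternate at a finite rate. For $a=0$ we find the exponential decay rate of the buffer content, and show that it is positive for every stable $c$ exactly when the spectral measure is absolutely continuous. For $a\ne0$, and a regular spectral density whose covariance decays like $t^{-\alpha}$ with $0<\alpha<1$, we find the logarithmic tail asymptotics, with constants, of the maximum over a typical busy period. The tail is exponential if $c>(2\pi)^{-1/2}$, and Weibull with shape $\alpha$ if $c<(2\pi)^{-1/2}$. At the threshold the shape is $2\alpha/(1+\alpha)$ for $\alpha>1/2$ and $\alpha/(1-\alpha+\alpha^2)$ for $\alpha<1/2$.
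\end{abstract}

\section{Introduction}

Let $X=(X_t,\,t\in\R)$ be a centred stationary Gaussian process of unit variance, with natural filtration $(\FF_t)$ and covariance $r(t)=\int e^{i\xi t}F(d\xi)$. Write $f$ for the density of the absolutely continuous part of $F$. The letters $k$ and $C$ stand for positive constants which may change from line to line. We assume throughout that, for some $H\in(0,1)$:
\begin{itemize}\em
\item[{\bf (A1)}] $F$ has no atoms, and $f(\xi)\ge k(1+|\xi|)^{-1-2H}$ for all $\xi$.
\item[{\bf (A2)}] $F(|\xi|>R)\le CR^{-2H}$ for $R\ge1$.
\end{itemize}
Let $p_\sigma$ be the centred normal density with variance $\sigma^2$, and let $p=p_1$. The process has continuous paths and, at each level $a$, a continuous local time
\[
L^a(s,t]=\lim_{\epsilon\downarrow0}\int_s^t p_\epsilon(X_u-a)\,du .
\]
This is a stationary ergodic random measure of rate $p(a)$, carried by $\{t:X_t=a\}$; see \cite{GH}. We put $L^a_t=L^a(0,t]$, and drop the level when it is clear. The service rate $c$ satisfies the stability condition:
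\begin{itemize}\em
\item[{\bf (A3)}] $c>p(a)$.
\end{itemize}
The stationary buffer content is
\[
Q_t=\sup_{s\le t}\{L(s,t]-c(t-s)\},\qquad t\in\R .
\]
Since $X$ is reversible, $Q_0$ has the law of $\sup_{t\ge0}(L_t-ct)$.

Queues with local time input were introduced in \cite{MNS} as tractable models of singular traffic, and were developed in \cite{KoSa}, \cite{KKSS} and \cite{KKS}. In these papers $X$ is Markov, so the inverse of $L$ is a subordinator. Konstantopoulos, Kyprianou and Salminen \cite{KKS} use this to show that $Q$ has isolated excursions. They then compute the joint law of a typical busy period, the following idle period and the maximum $Q^*$ over the busy period. The tail of $Q^*$ is always exponential, however long the excursions of $X$ may be.

We ask whether these two phenomena, isolated excursions and exponential tails, persist without regeneration. The first does, under (A1)--(A3) alone (Theorem \ref{iso}). For the second the answer depends on the spectrum and on the level. When $a=0$, the tail of $Q_0$ is exponential exactly when $c>(2\pi\int f)^{-1/2}$ (Theorem \ref{rate}). When $a\ne0$ and $X$ has long memory of index $\alpha$, in the sense of assumption (A4) below, the queue has a phase transition at $c=p(0)$ (Theorem \ref{phase}). Above that rate the tail of $Q^*$ is exponential, with a decay rate which does not depend on $a$. Below it the tail is Weibull with shape $\alpha$. At the critical rate there is a third shape, whose formula changes at $\alpha=1/2$. These results concern logarithms of probabilities; we obtain no closed formula for the law of $Q^*$.

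The closest work outside the Markov theory is the following. Gaussian inputs with long memory give Weibull tails at every stable service rate \cite{N}, \cite{DO}. A critical rate does occur when an independent on--off source is added to a Gaussian input \cite{ZBD}. The passage from a limiting cumulant function to a decay rate is classical \cite{GW}. The large deviation principles of \cite{DV} and \cite{BrD} require a continuous spectral density, and so exclude long memory.

From the study of fractional Brownian local time in \cite{CLRS} we take the supermultiplicativity of moments and the comparison with the innovation process. The expansion over pinned points is standard for lattice fields; see \cite{BV}, where weak pinning is analysed by means of a random walk representation which is not available here. That a strongly correlated field can be shifted at a cost given by a capacity goes back to \cite{BoD}. The Weibull case of Theorem \ref{phase} follows this known mechanism, and is included to complete the phase diagram.

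\section{Estimates for the local time}

For a stationary Gaussian process with spectral density $g$, the Cameron--Martin norm is given by $\|h\|^2=(4\pi^2)^{-1}\int|\hat h|^2/g$, where $\hat h(\xi)=\int e^{-i\xi t}h(t)\,dt$. Adding an independent process can only decrease the norm. We use three standard facts about centred Gaussian measures \cite{Led}.
\begin{itemize}
\item \emph{Concentration.} If $\Psi$ has Lipschitz constant $\ell$ for this norm, then $Ee^{\theta(\Psi-E\Psi)}\le e^{\theta^2\ell^2/2}$.
\item \emph{Isoperimetry.} A set of probability at least $1/2$, enlarged by the ball $\{\|h\|\le y\}$, has probability at least $1-e^{-y^2/2}$.
\item \emph{Shifts.} Translating a symmetric set by $h$ multiplies its probability by at least $e^{-\|h\|^2/2}$.
\end{itemize}

Our assumptions give, for $0<\delta\le1$,
\begin{equation}\label{lnd}
E(X_{t+\delta}-X_t)^2\le C\delta^{2H},\qquad
\Var(X_t\mid X_s,\ |s-t|\ge\delta)\ge k\delta^{2H}.
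\end{equation}
The first bound comes from (A2). For the second, rescale a fixed smooth bump so that it is supported in $(t-\delta,t+\delta)$ and equals $1$ at $t$. By (A1) the resulting function $h$ has $\|h\|^2\le C\delta^{-2H}$, and the conditional variance is at least $h(t)^2/\|h\|^2$.

We also need a component of $X$ with a finite range of dependence. Let $W$ be a Brownian motion and put
\[
Z_t=k_0\int_{t-1}^t(t-s)^{H-1/2}(1-t+s)^2\,dW_s .
\]
The spectral density $g_0$ of $Z$ is $O((1+|\xi|)^{-1-2H})$, and we fix $k_0>0$ so that $g_0\le f/2$. The restrictions of $Z$ to sets at distance at least $1$ from one another are independent, and $\Var(Z_t\mid Z_s,\ s\le t-\delta)\ge k\delta^{2H}$ for $\delta\le1$.

The next lemma is standard; compare \cite[Prop.\ 3.1]{CLRS}.

\begin{lemma}\label{mom}
Let $V$ be a continuous Gaussian process on $(u,u+\ell]$, with arbitrary mean, such that
\[
\Var(V_t\mid V_s,\ u<s\le t')\ge k((t-t')\wedge1)^{2H},\qquad u\le t'<t .
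\]
Its local time $L$ at $a$ exists, and $EL(U)^n$ is the integral over $U^n$ of the density of $(V_{t_1},\dots,V_{t_n})$ at $(a,\dots,a)$. For a given covariance these moments are largest when the mean is identically $a$. Moreover,
\[
Ee^{\theta L(u,u+\ell]}\le2e^{C_\theta\ell},\qquad
EL(u,u+\ell]^n\le C_n\ell^{n(1-H)}\quad(\ell\le1),
\]
where the constants depend on $V$ only through $k$ and $H$.
\end{lemma}

\begin{proof}
Let $u=t_0<t_1<\dots<t_n$. The density is at most $(2\pi)^{-n/2}(\det\Cov)^{-1/2}$, with equality when the mean is $a$. Writing the determinant as a product of conditional variances, we bound this by $C^n\prod_i((t_i-t_{i-1})\wedge1)^{-H}$. For each $\beta>0$, the integral of the last function over ordered times is at most
\[
e^{\beta\ell}\Big(C\int_0^\infty e^{-\beta t}(t\wedge1)^{-H}dt\Big)^n .
\]
The same function dominates $E\prod_ip_{\epsilon_i}(V_{t_i}-a)$. Dominated convergence gives the existence of $L$ and the moment formula. Taking $\beta$ large gives the first bound, and taking $\beta=1/\ell$ gives the second.
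\end{proof}

Local time is a limit in probability of functionals of the path, so Lemma \ref{mom} may be applied under Gaussian conditional laws.

Suppose that $\Delta_1,\dots,\Delta_n$ are centred, that those with indices of the same parity are independent, and that $E\Delta_j^2\le\delta$ and $Ee^{3|\Delta_j|}\le C$. The Cauchy--Schwarz inequality and Taylor's formula give
\begin{equation}\label{onedep}
\log Ee^{\theta\sum_j\Delta_j}\le\frac12\sum_j\log Ee^{2\theta\Delta_j}\le n(\delta\theta^2+C|\theta|^3),\qquad|\theta|\le1 .
\end{equation}

\begin{lemma}\label{avg}
Let $V$ be a centred stationary Gaussian process with variance $\sigma^2$ and bounded spectral density $g$, where $g_0\le g\le f$. Let $y$ be a continuous function, and let $L$ be the local time of $y+V$ at $a$. Then, with $C$ independent of $y$,
\[
E\exp\Big\{\theta\Big(L_T-\int_0^Tp_\sigma(a-y_t)\,dt\Big)\Big\}\le e^{C\theta^2T},\qquad|\theta|\le1,\ T\ge1 .
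\]
\end{lemma}

\begin{proof}
Write $V=Z+V'$ with independent summands, and let $s^2=\Var Z_0$. Given $V'$, apply Lemma \ref{mom} and \eqref{onedep} to the centred local times of unit intervals. This replaces $L_T$ by $\int_0^Tp_s(a-y_t-V'_t)\,dt$, at the cost of a factor $e^{C\theta^2T}$. The integral has mean $\int_0^Tp_\sigma(a-y_t)\,dt$ and is a $C\sqrt T$-Lipschitz function of $V'\in L^2[0,T]$. The covariance operator of $V'$ has norm at most $2\pi\sup g$, so concentration finishes the proof.
\end{proof}

\section{Busy and idle periods}

In the Markov case, a visit to $a$ produces local time much faster than the server can remove it. Here the past may push $X$ away from $a$. We show that, with high probability and simultaneously at all times, it fails to do so on at least half of the relevant small scales. Put $s_j=2^{-j}$.

\begin{lemma}\label{burst}
There are events $\Omega_m$, with $P(\Omega_m^c)\le C4^{-m}$, which have the following property. For all large $m$, and every stopping time $\tau\ge0$ with $X_\tau=a$ on $\{\tau<1\}$,
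\[
P\big(\tau<1,\ L(\tau,\tau+s_{m+1}]\le cs_m,\ \Omega_m\big)\le e^{-km}P(\tau<1).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ with $(1+\eta)(1-H)<1$. The index $j$ runs over the $n\sim\eta m$ integers in $[m+3,(1+\eta)m]$. For $u\in\R$ let $U_j=(u+s_{j+1},u+s_j]$, and let $\zeta_j(u)$ be the average of $s_j^{-H}|X_t-X_u|$ over $t\in U_j$.

For $0<s\le t\le1$, split the spectral integral at $|\xi|=(st)^{-1/2}$ and apply the Cauchy--Schwarz inequality and (A2) to each part. This gives
\[
|\Cov(X_s-X_0,X_t-X_0)|\le C(st)^H\big((s/t)^{(1-H)/2}+(s/t)^{H/2}\big).
\]
Hence $\sum_j\zeta_j(u)$ is a supremum of centred Gaussian variables with variances at most $Cn$. Its mean is also at most $Cn$. By concentration, for $K>C$,
\[
P\Big(\sum_j\zeta_j(u)>Kn\Big)\le e^{-k(K-C)^2n}.
\]
Let $\Omega_m$ be the event that, for every $u\in s_{4m}\Z\cap(0,1]$,
\[
\sum_j\zeta_j(u)\le Kn\qquad\text{and}\qquad\sup_{u-s_{4m}\le t\le u}|X_t-X_u|\le s_{2m}^H .
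\]
By \eqref{lnd}, the second condition fails at a given $u$ with probability at most $C\exp(-k2^{4mH})$. Thus $P(\Omega_m^c)\le C4^{-m}$ for a large fixed $K$.

Now let $u$ be the first grid point strictly after $\tau$. The event that $u$ takes a given value $v$ belongs to $\FF_v$, so we may treat $u$ as fixed. Let $A_j$ be the event that the average of $|X_t-a|$ over $U_j$ is at most $(2K+1)s_j^H$. On $\Omega_m\cap\{\tau<1\}$ at least $n/2$ of these events occur. Let $S_j=\{L(U_j)\ge\delta s_j^{1-H}\}$, and let $P_j$, $E_j$ denote conditioning on $\FF_{u+s_{j+1}}$. We claim that, for a small fixed $\delta\in(0,1)$,
\[
P_j(A_j)>1/8\quad\Longrightarrow\quad P_j(S_j)\ge\delta .
\]
Indeed, by \eqref{lnd} the conditional variance of $X_t$ is at most $Cs_j^{2H}$ on $U_j$, and at least $ks_j^{2H}$ on the second half of $U_j$. If $P_j(A_j)>1/8$, Markov's inequality shows that the average of $|E_jX_t-a|$ over $U_j$ is at most $Cs_j^H$. The conditional density of $X_t$ at $a$ is then at least $ks_j^{-H}$ on a quarter of $U_j$, so $E_jL(U_j)\ge ks_j^{1-H}$. Lemma \ref{mom} gives $E_jL(U_j)^2\le Cs_j^{2-2H}$, and the Paley--Zygmund inequality proves the claim.

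It follows that, always,
\[
E_j\big[e^{\delta\1_{A_j}}\1_{S_j^c}\big]\le\max\big\{1+(e^\delta-1)/8,\ e^\delta(1-\delta)\big\}\le e^{\delta/4}.
\]
Condition successively on the disjoint intervals $U_j$. Given $\FF_u$, the probability that at least $n/2$ of the $A_j$ occur and no $S_j$ occurs is at most $e^{-\delta n/4}$. If some $S_j$ does occur, then
\[
L(\tau,\tau+s_{m+1}]\ge\delta2^{-(1+\eta)(1-H)m}>cs_m
\]
for large $m$.
\end{proof}

\begin{theorem}\label{iso}
Assume that (A1)--(A3) hold. Almost surely, $\{t:Q_t=0\}$ is a locally finite union of disjoint compact intervals $[g(n),d(n)]$, $n\in\Z$, each of positive length. The time $d(n)$ is the first visit of $X$ to $a$ after $g(n)$. The stationary point process $\{d(n)\}$ has intensity $\lambda\in(0,\infty)$.
\end{theorem}

\begin{proof}
Consider the closed set $\DD=\{t:X_t=a,\ Q_t=0\}$. Let $N_m$ be the least number of intervals $[t,t+s_m)$ needed to cover $\DD\cap[0,1)$. The greedy covering is optimal. Thus $N_m=\#\{i:\tau_i<1\}\le2^m$ for the stopping times
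\[
\tau_1=\inf\big(\DD\cap[0,\infty)\big),\qquad\tau_{i+1}=\inf\big(\DD\cap[\tau_i+s_m,\infty)\big).
\]
If the second half of $[\tau_i,\tau_i+s_m)$ contains a point $t$ of $\DD$, then
\[
L(\tau_i,\tau_i+s_{m+1}]\le L(\tau_i,t]\le c(t-\tau_i)\le cs_m .
\]
Otherwise that half may be discarded. By Lemma \ref{burst},
\[
EN_{m+1}\le(1+e^{-km})EN_m+C2^{-m}
\]
for large $m$. So $EN_m$ is bounded, and $\DD$ is a point process of finite intensity.

The points of $\DD\cap[0,\infty)$ can be listed as stopping times. Lemma \ref{burst}, the Borel--Cantelli lemma and stationarity show that each $\tau\in\DD$ satisfies $L(\tau,\tau+s_{m+1}]>cs_m$ for all large $m$. Hence $Q>0$ immediately after $\tau$. Conversely, a busy period can begin only in the support of $L$. Therefore $\DD$ is exactly the set of beginnings of busy periods.

By the ergodic theorem and (A3), the sets $\{Q=0\}$ and $\{X=a\}$ are both unbounded in both directions. An empty queue stays empty until the next visit to $a$, and that visit belongs to $\DD$. So the intensity is positive.

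It remains to show that $X_g\ne a$ at the end $g$ of a busy period. Suppose that visits to $a$ accumulate at $g$ from the left. For small $\delta$ we have $Q_{g-\delta}+L(g-\delta,g]=c\delta$. The queue with service rate $2c$ lies below $Q$, so it is empty at some time in $[g-\delta,g-\delta/2]$. The next visit to $a$ comes before $g$, and belongs to the set $\DD$ of that queue. As $\delta$ is arbitrary, this contradicts the local finiteness just proved.

There is thus a rational $s<g$ with $Q_s>0$ and $g=s+Q_s/c$. The time $s+Q_s/c$ is $\FF_s$-measurable, so $P(Q_s>0,\ X_{s+Q_s/c}=a)=0$ by \eqref{lnd}.
\end{proof}

We may now define, as in \cite{KKS}, the Palm probability $P_d$ of $\{d(n)\}$ and the maximum $Q^*$ of $Q$ over the busy period which begins at the origin. For all $x,\ell>0$,
\begin{equation}\label{transfer}
\frac\lambda cP_d(Q^*>x+1)\le P(Q_0>x)\le\lambda\ell P_d(Q^*>x)+P(L_t\ge ct\text{ for some }t\ge\ell).
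\end{equation}
The first inequality holds because a busy period which exceeds $x+1$ spends time at least $1/c$ above $x$. For the second, distinguish whether or not the busy period containing the origin began in $[-\ell,0]$, and reverse time.

\section{The exponential decay rate}

In this section $a=0$. For a finite set $A$ let $w(A)$ be the density of $X_A=(X_t)_{t\in A}$ at zero. For $\theta\ge0$ and a bounded Borel set $U$,
\begin{equation}\label{expand}
M_\theta(U):=Ee^{\theta L^0(U)}=\sum_{n\ge0}\frac{\theta^n}{n!}\int_{U^n}w(\{t_1,\dots,t_n\})\,dt .
\end{equation}
Fischer's determinant inequality gives $w(A\cup A')\ge w(A)w(A')$ for disjoint sets. Hence
\begin{equation}\label{super}
M_\theta(U\cup U')\ge M_\theta(U)M_\theta(U')\qquad\text{if }U\cap U'=\emptyset .
\end{equation}
Write $M_\theta(T)=M_\theta((0,T])$. By \eqref{super} and Lemma \ref{mom},
\[
\Lambda(\theta):=\lim_{T\to\infty}T^{-1}\log M_\theta(T)=\sup_{T>0}T^{-1}\log M_\theta(T)
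\]
is a finite convex function. Its behaviour near zero governs the queue. To describe it, put
\[
c_*=\Big(2\pi\int f\Big)^{-1/2},\qquad
D(m)=\frac1{4\pi}\int\Xi(2\pi mf(\xi))\,d\xi,\qquad
\Sigma=\frac1{2\pi}\int\psi(r(t)^2)\,dt,
\]
where $\Xi(y)=y-\log(1+y)$ and $\psi(y)=(1-y)^{-1/2}-1$. Note that $\Xi(y)/y^2$ decreases. As $m\to0$ we have $D(m)=o(m)$, and $D(m)/m^2\to\infty$ if $f\notin L^2$. By the moment formula,
\begin{equation}\label{var}
\Var L^0_T=p(0)^2\int_0^T\!\!\int_0^T\psi(r(t-s)^2)\,ds\,dt .
\end{equation}
So $T^{-1}\Var L^0_T\to\Sigma$. By \eqref{lnd}, $\Sigma$ is finite exactly when $r\in L^2$.

\subsection{A lower and an upper bound}

Let $f_T$ be the convolution of $F$ with the Fej\'er density $(2\pi T)^{-1}|\int_0^Te^{i\xi t}dt|^2$.

\begin{lemma}\label{lower}
Let $s>0$ and $m=\theta p_s(0)/s^2$. Then
\[
T^{-1}\log M_\theta(T)\ge\theta p_s(0)+\frac{ms^2}2-\frac1{4\pi}\int\log(1+2\pi mf_T(\xi))\,d\xi .
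\]
Consequently, $\Lambda(\theta)\ge c_*\theta+D(c_*\theta/\!\int\! f)$, and $\Lambda(\theta)/\theta\to\infty$ as $\theta\to\infty$.
\end{lemma}

\begin{proof}
Let $K_T$ be the covariance operator of $X$ on $L^2[0,T]$. Tilt the law of $X$ by $\exp(-\frac m2\int_0^TX_t^2dt)$, whose mean is $\det(1+mK_T)^{-1/2}$. Under the new law $X_t$ is centred normal, with some variance $v_t$. Jensen's inequality gives
\[
\log M_\theta(T)\ge\int_0^T\Big(\frac\theta{\sqrt{2\pi v_t}}+\frac{mv_t}2\Big)dt-\frac12\log\det(1+mK_T).
\]
The integrand is smallest when $v_t=s^2$. The unit vectors $e_\xi(t)=T^{-1/2}e^{i\xi t}$ satisfy $\langle K_Te_\xi,e_\xi\rangle=2\pi f_T(\xi)$. By Plancherel's theorem and concavity,
\[
\log\det(1+mK_T)=\frac T{2\pi}\int\langle\log(1+mK_T)e_\xi,e_\xi\rangle\,d\xi\le\frac T{2\pi}\int\log(1+2\pi mf_T).
\]
This proves the first assertion.

As $T\to\infty$, the last integral tends to $\int\log(1+2\pi mf)$. Indeed, the Fej\'er means of $f$ converge in $L^1$. Those of the singular part of $F$ are tight, have bounded mass and tend to zero almost everywhere. They contribute nothing, because $\log(1+y)$ is subadditive and at most $y\wedge\sqrt y$. Taking $s^2=\int f$ gives the second assertion. For fixed $s$ the limiting integral is $o(\theta)$ as $\theta\to\infty$, so $\liminf\Lambda(\theta)/\theta\ge p_s(0)$. Now let $s\to0$.
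\end{proof}

\begin{lemma}\label{upper}
Let $F$ be absolutely continuous. Suppose that $X=Y+V$, with independent centred stationary Gaussian summands and $\sigma^2=\Var V_0>0$. Put
\[
\Lambda_Y(\theta)=\limsup_{T\to\infty}\frac1T\log E\exp\Big(\theta\int_0^Tp_\sigma(Y_t)\,dt\Big).
\]
Then $\Lambda_Y(\theta)\le p(0)\theta+D(p(0)\theta/\sigma^3)$. If $f\in L^2$, then also
\[
\Lambda_Y(\theta)\le p(0)\theta+(\Sigma/2+o(1))\theta^2,\qquad\theta\downarrow0 .
\]
\end{lemma}

\begin{proof}
Call the expectation $\tilde M_\theta$. It has the expansion \eqref{expand}, with $w(A)$ replaced by the density at zero of the observations $Y_s+\sigma N_s$, $s\in A$, where the $N_s$ are independent standard normals. Normalising the expansion defines a finite point process $A$ on $(0,T]$.

Let $e_t(A)\in[0,1-\sigma^2]$ be the variance of the best predictor of $Y_t$ from these observations. Adding a point $t$ multiplies the weight of $A$ by
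\[
\theta p(0)\big(1+\psi(e_t(A))\big)\le\theta p_\sigma(0).
\]
So $A$ has intensity $\theta p(0)(1+E\psi(e_t(A)))$, and its $n$-point intensities are at most $(\theta p_\sigma(0))^n$. Since $\theta\,\partial_\theta\log\tilde M_\theta$ is the mean number of points,
\begin{equation}\label{deriv}
\partial_\theta\log\tilde M_\theta=p(0)\int_0^T\big(1+E\psi(e_t(A))\big)\,dt .
\end{equation}
The conditional law of $Y$ given the observations has squared Cameron--Martin norm $\|h\|_Y^2+\sigma^{-2}\sum_{s\in A}h(s)^2$. Therefore
\begin{equation}\label{varprin}
\Var Y_0-e_t(A)=\sup_h\Big\{2h(t)-\|h\|_Y^2-\sigma^{-2}\sum_{s\in A}h(s)^2\Big\}.
\end{equation}
Let $f_Y\le f$ be the spectral density of $Y$, and put $m=p(0)\theta/\sigma^3$. The function
\[
h(s)=\int e^{i\xi(s-t)}\frac{f_Y(\xi)}{1+2\pi mf_Y(\xi)}\,d\xi
\]
satisfies $\|h\|_Y^2+m\int h^2=h(t)$. Inserting it in \eqref{varprin} and taking expectations, we get
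\[
Ee_t(A)\le\int\frac{2\pi mf_Y^2}{1+2\pi mf_Y}\le2D'(m).
\]
Since $\psi(y)\le y/(2\sigma^3)$ on $[0,1-\sigma^2]$, integration of \eqref{deriv} gives the first bound.

Let $f\in L^2$. Then the covariance $r_Y$ of $Y$ is in $L^2$ and $D'(m)=O(m)$. So $A$ has intensity $\theta p(0)+O(\theta^2)$, uniformly in $t$ and $T$. Put $A'=A\cap[t-K,t+K]$. Since $e_t(\{s\})=r_Y(s-t)^2$, and $A'$ has two or more points with probability $O_K(\theta^2)$,
\[
E\psi(e_t(A'))\le\theta p(0)\int\psi(r_Y^2)+O_K(\theta^2).
\]
The maximiser in \eqref{varprin} for $A'$ is $h(s)=r_Y(s-t)-\sum_{u\in A'}b_ur_Y(s-u)$. Here the $b_u$ are the coefficients of the predictor, so $\sigma^2\sum b_u^2\le1$. Using this $h$ in \eqref{varprin} for $A$, and then the Cauchy--Schwarz inequality, we obtain
\[
e_t(A)-e_t(A')\le C\sum_{s\in A\setminus A'}\Big(r_Y(s-t)^2+\sum_{u\in A'}r_Y(s-u)^2\Big).
\]
The right side has mean at most $C\theta\int_{|s|>K}r_Y^2+O_K(\theta^2)$. Now $\psi$ is Lipschitz on $[0,1-\sigma^2]$ and $K$ is arbitrary, so \eqref{deriv} gives
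\[
\Lambda_Y(\theta)\le p(0)\theta+\Big(\frac{p(0)^2}2\int\psi(r_Y^2)+o(1)\Big)\theta^2 .
\]
Finally, $\int_0^Tp_\sigma(Y_t)\,dt=E[L^0_T\mid Y]$, and its variance is given by \eqref{var} with $r_Y$ in place of $r$. Comparing variances as $T\to\infty$ shows that $p(0)^2\int\psi(r_Y^2)\le\Sigma$.
\end{proof}

\subsection{Behaviour near the origin}

\begin{proposition}\label{weak}
Assume that (A1) and (A2) hold. Then $\Lambda'(0+)=c_*$. If $F$ is absolutely continuous, so that $c_*=p(0)$, then as $\theta\downarrow0$,
\[
G(\theta):=\Lambda(\theta)-p(0)\theta\sim
\begin{cases}\Sigma\theta^2/2,&f\in L^2,\\ D(p(0)\theta),&f\notin L^2.\end{cases}
\]
\end{proposition}

\begin{proof}
First let $F$ be absolutely continuous. Suppose that $f\notin L^2$. The lower bound is in Lemma \ref{lower}. For the upper bound write $X=Y+V$, where $V$ has spectral density $f\wedge N$ and $N$ is large. Lemmas \ref{avg} and \ref{upper} give
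\[
G(\theta)\le D(p(0)\theta/\sigma^3)+C_N\theta^2\le(\sigma^{-6}+o(1))D(p(0)\theta),
\]
and $\sigma\to1$ as $N\to\infty$.

Suppose that $f\in L^2$. The lower bound follows by expanding $T^{-1}\log M_\theta(T)\le\Lambda(\theta)$ to second order in $\theta$ and then letting $T\to\infty$. For the upper bound write $X=Y+\epsilon Z$ and $Y=Z'+Y'$, where $Z,Z',Y'$ are independent and $Z'$ is a copy of $Z$. With $\sigma^2=\epsilon^2\Var Z_0$, put
\[
\Delta_j=L^0(j-1,j]-\int_{j-1}^jp_\sigma(Y_t)\,dt=L^0(j-1,j]-E\big[L^0(j-1,j]\mid Z',Y'\big].
\]
Given $Y'$, these variables satisfy the conditions for \eqref{onedep}. Their conditional variances are at most some $\delta(\epsilon)$ which tends to zero with $\epsilon$. To see this, let $S$ be the covariance matrix of $(Z_s,Z_t)$. The conditional variance is the integral over $s,t\in(j-1,j]$ of the difference of two centred normal densities, with covariances $(1+\epsilon^2)S$ and $S+\sigma^2I$, evaluated at $(Y'_s,Y'_t)$. For $s\ne t$ the supremum norm of the difference tends to zero, and it is dominated by $C|t-s|^{-H}$.

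H\"older's inequality now gives, for each $\eta>0$,
\[
\Lambda(\theta)\le\frac{\Lambda_Y((1+\eta)\theta)}{1+\eta}+(1+\eta^{-1})\big(\delta(\epsilon)+o(1)\big)\theta^2 .
\]
Apply Lemma \ref{upper}, and let $\theta$, $\epsilon$ and $\eta$ tend to zero in this order.

For general $F$, Lemma \ref{lower} gives $\Lambda'(0+)\ge c_*$. By Lemma \ref{mom}, deleting the independent component of $X$ with singular spectrum can only increase $\Lambda$. The remaining process, rescaled to unit variance, has just been treated. This gives $\Lambda'(0+)\le c_*$.
\end{proof}

\subsection{The queue at the mean level}

Define
\[
\theta_c=\sup\{\theta\ge0:\Lambda(\theta)\le c\theta\}.
\]
At every level $a$, monotonicity of $L$ and Lemma \ref{mom} give
\begin{equation}\label{union}
P(Q_0>x)\le\sum_{n\ge1}P(L^a_n-cn>x-c),\qquad Ee^{\theta L^a_n}\le e^{n\Lambda(\theta)}.
\end{equation}
For lower bounds we use the usual tilting estimate \cite[Sec.\ 2.3]{DZ}. Suppose that $n^{-1}\log Ee^{unV_n}\to\Lambda_0(u)<\infty$ for all $u>0$. If $\Lambda_0$ is differentiable at $u$, then for each $\epsilon>0$,
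\begin{equation}\label{tilt}
\liminf_{n\to\infty}n^{-1}\log P(V_n>\Lambda_0'(u)-\epsilon)\ge\Lambda_0(u)-u\Lambda_0'(u).
\end{equation}

\begin{theorem}\label{rate}
Assume that (A1)--(A3) hold and $a=0$. Then
\[
\lim_{x\to\infty}x^{-1}\log P(Q_0>x)=-\theta_c .
\]
The rate $\theta_c$ is finite, and it is positive if and only if $c>c_*$. In that case the same limit holds for $P_d(Q^*>x)$. In particular, $\theta_c>0$ for every stable $c$ if and only if $F$ is absolutely continuous.
\end{theorem}

\begin{proof}
By Lemma \ref{lower} and Proposition \ref{weak}, the function $\Lambda(\theta)/\theta$ is nondecreasing, exceeds $c_*$, and has limits $c_*$ at zero and $\infty$ at infinity. This proves the assertions about $\theta_c$. By convexity, $\Lambda(\theta)<c\theta$ for $0<\theta<\theta_c$, and then \eqref{union} gives $P(Q_0>x)\le Ce^{-\theta x}$.

Next take a point $\theta>\theta_c$ at which $\Lambda$ is differentiable. Then $\Lambda(\theta)>c\theta$ and $v=\Lambda'(\theta)-c>0$. By \eqref{tilt},
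\[
P(Q_0>(v-\epsilon)T)\ge P(L_T-cT>(v-\epsilon)T)\ge e^{-(\theta v+o(1))T}.
\]
Let $\epsilon\to0$ and $\theta\downarrow\theta_c$. Finally, if $\theta_c>0$, the last term in \eqref{transfer} is at most $Ce^{-k\ell}$. Taking $\ell=x^2$ transfers the limit to $Q^*$.
\end{proof}

\section{The maximum under long memory}

We now allow any level $a$, and add the following assumption.
\begin{itemize}\em
\item[{\bf (A4)}] $F$ is absolutely continuous. On $(0,\infty)$ its density is continuously differentiable, with $|f'(\xi)|\le Cf(\xi)/\xi$. For some $b>0$ and $0<\alpha<1$, we have $f(\xi)\sim b\xi^{\alpha-1}$ as $\xi\downarrow0$.
\end{itemize}
Then $f$ varies by a bounded factor on each interval $[\xi,2\xi]$. Together with integrability and (A1), this gives
\begin{equation}\label{fbounds}
f(\xi)\le C|\xi|^{\alpha-1},\qquad1/f(\xi)\le C(|\xi|^{1-\alpha}+|\xi|^3).
\end{equation}
Integration by parts shows that the frequencies $|\xi|>K/t$ contribute $O(K^{\alpha-1}t^{-\alpha})$ to $r(t)$. Hence $r(t)\sim\rho t^{-\alpha}$ as $t\to\infty$, with $\rho=2b\Gamma(\alpha)\cos(\pi\alpha/2)$.

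Put $q=\min\{2,1/(1-\alpha)\}$. Proposition \ref{weak} becomes
\begin{equation}\label{G}
G(\theta)\sim
\begin{cases}
\Sigma\theta^2/2,&\alpha>1/2,\\
b^2\theta^2\log(1/\theta),&\alpha=1/2,\\
(\sqrt{2\pi}\,b\theta)^q/(2|\sin\pi q|),&\alpha<1/2.
\end{cases}
\end{equation}
In the second case, the main contribution to $D(m)$ comes from $m^2\ll|\xi|\ll1$, where $\Xi(y)\sim y^2/2$. In the third, substitute $y=2\pi mb\xi^{\alpha-1}$ and use $\int_0^\infty\Xi(y)qy^{-q-1}dy=\pi/|\sin\pi q|$.

Let $\HH_\alpha$ be the completion of $C_c^\infty(\R)$ for the norm given by
\[
\|h\|_\alpha^2=(4\pi^2b)^{-1}\int|\hat h(\xi)|^2|\xi|^{1-\alpha}d\xi .
\]
It embeds continuously in $L^2_{\rm loc}$, and $\|h(\cdot/T)\|_\alpha^2=T^\alpha\|h\|_\alpha^2$. Define
\begin{align*}
\kappa&=\frac{a^2\,\Gamma((1+\alpha)/2)^2}{4\pi b\,\Gamma(\alpha)\Gamma(1+\alpha)},\\
R(x)&=\inf_{T>0}\Big\{\kappa T^\alpha+\sup_{\theta\ge0}\big(\theta x-TG(\theta)\big)\Big\},\\
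J&=\inf\Big\{\tfrac12\|h\|_\alpha^2:\ h\in\HH_\alpha,\ \sup_{t>0}\int_0^t\big(p(a-h(s))-c\big)\,ds\ge1\Big\}.
\end{align*}

\begin{theorem}\label{phase}
Assume that (A1)--(A4) hold, and let $x\to\infty$.
\begin{enumerate}
\item[(i)] If $c>p(0)$, then $\theta_c>0$, $v:=\Lambda'(\theta_c+)-c>0$, and
\[
-\log P_d(Q^*>x)=\theta_cx+(\kappa+o(1))(x/v)^\alpha .
\]
When $a=0$, the second term may be replaced by $O(\log x)$.
\item[(ii)] If $c=p(0)$, so that $a\ne0$, then $-\log P_d(Q^*>x)\sim R(x)$. The function $R(x)$ is asymptotic to a positive multiple of
\[
x^{2\alpha/(1+\alpha)},\qquad x^{2/3}(\log x)^{-1/3},\qquad x^{\alpha/(1-\alpha+\alpha^2)},
\]
according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$.
\item[(iii)] If $p(a)<c<p(0)$, then $0<J<\infty$ and $-\log P_d(Q^*>x)\sim Jx^\alpha$.
\end{enumerate}
The same statements hold for $P(Q_0>x)$.
\end{theorem}

The proof occupies the rest of this section. In each case we treat $Q_0$, and we check that
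\begin{equation}\label{late}
P(L^a_n\ge cn-c)\le Ce^{-kn^\alpha}.
\end{equation}
The statement for $Q^*$ then follows from \eqref{transfer} with $\ell=x^{2/\alpha}$.

\subsection{Changing the level}

\begin{lemma}\label{level}
As $T\to\infty$, uniformly over measurable sets $S$ of paths,
\begin{equation}\label{shiftlow}
P\big((L^a_t)_{t\le T}\in S\big)\ge e^{-(\kappa+o(1))T^\alpha}P\big((L^0_t)_{t\le T}\in S\big).
\end{equation}
If $\theta=\theta(T)$ satisfies $\theta T^{1-\alpha}\to\infty$, then
\begin{equation}\label{shiftup}
Ee^{\theta L^a_T}\le e^{-(\kappa+o(1))T^\alpha}M_\theta(T).
\end{equation}
\end{lemma}

\begin{proof}
We use two descriptions of the Riesz capacity of $[0,1]$ \cite{Lan}. It is the infimum of $\|h\|_\alpha^2$ over $h\in C_c^\infty$ with $h=1$ on $[0,1]$. It is also the reciprocal of the infimum of
\[
\mathcal E(u)=\rho\iint|s-t|^{-\alpha}u(s)u(t)\,ds\,dt
\]
over continuous probability densities $u$ on $[0,1]$. The equilibrium density is proportional to $(s(1-s))^{(\alpha-1)/2}$. Evaluating its potential at $0$ shows that $\kappa$ is $a^2/2$ times the capacity.

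For $h\in C_c^\infty$, \eqref{fbounds} and dominated convergence give
\begin{equation}\label{norms}
\|h(\cdot/T)\|^2\sim T^\alpha\|h\|_\alpha^2 .
\end{equation}
If $h=1$ on $[0,1]$, then on $[0,T]$ the measure $L^a$ is the local time at zero of $X-ah(\cdot/T)$. Events determined by local time at zero are symmetric, so the shift inequality gives \eqref{shiftlow}.

For \eqref{shiftup}, normalise \eqref{expand} to define a finite point process $A$ on $(0,T]$. By Lemma \ref{mom},
\[
\frac{Ee^{\theta L^a_T}}{M_\theta(T)}=Ee^{-a^2\gamma(A)/2},\qquad
\gamma(A)=\1^\top\Cov(X_A)^{-1}\1=\sup_{(z_t)}\frac{(\sum_{t\in A}z_t)^2}{\Var(\sum_{t\in A}z_tX_t)} .
\]
By \eqref{super} and Jensen's inequality, for $U\subset(0,T]$,
\[
P(A\cap U=\emptyset)=\frac{M_\theta((0,T]\setminus U)}{M_\theta(T)}\le\frac1{M_\theta(U)}\le e^{-\theta p(0)|U|}.
\]
Cut $(0,T]$ into $N$ equal cells, where $N/T^\alpha\to\infty$ and $\theta T/N\to\infty$. The probability that at least $\epsilon N$ cells are empty is at most $2^Ne^{-\epsilon p(0)\theta T}$. This is eventually smaller than $e^{-KT^\alpha}$, for every $K$.

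Outside this event, choose one point from each occupied cell. Give the point in cell $i$ the weight $z=u(i/N)/N$, where $u$ is a fixed continuous density. The weights sum to at least $1-\epsilon\sup u-o(1)$. In the variance, pairs from equal or adjacent cells contribute $O(1/N)=o(T^{-\alpha})$. Since $|r(t)|\le C|t|^{-\alpha}$ and $r(t)\sim\rho|t|^{-\alpha}$, the other pairs contribute at most $(\mathcal E(u)+o(1))T^{-\alpha}$. Let $\epsilon\to0$ and optimise over $u$.
\end{proof}

\subsection{Service above the critical rate}

The next lemma replaces the Markov property, at the cost of a polynomial factor. Its proof bounds a mutual information by a Hilbert--Schmidt norm, in the spirit of \cite{NS}.

\begin{lemma}\label{past}
Uniformly for $\theta$ in a bounded interval and $t\ge0$,
\[
E\big[e^{\theta L^0_t}\mid\FF_0\big]\le C(1+t)^CM_\theta(t),\qquad M_\theta(t)\ge k(1+t)^{-C}e^{t\Lambda(\theta)} .
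\]
\end{lemma}

\begin{proof}
By Lemma \ref{mom} we may suppose that $t\ge2$. Let $w^+(A)$ be the maximum of the conditional density of $X_A$ given $\FF_0$. The conditional expectation is bounded by the series \eqref{expand} with $w^+$ in place of $w$.

Split $A$ into $\{t_1<\dots<t_n\}\subset(0,1)$ and $A'\subset[1,t]$, and put $t_0=0$, $t_{n+1}=1$. Condition first on $X_{A'}$, and then successively on the $X_{t_i}$. Use \eqref{lnd} and the inequality
\[
(t_i-t_{i-1})\wedge(1-t_i)\ge(t_i-t_{i-1})\frac{1-t_i}{1-t_{i-1}} .
\]
The product telescopes, and we obtain
\[
w^+(A)\le w^+(A')\,C^n\prod_{i=1}^{n+1}(t_i-t_{i-1})^{-H}.
\]
The last product has integral $\Gamma(1-H)^{n+1}/\Gamma((n+1)(1-H))$, so the points in $(0,1)$ contribute a bounded factor. It remains to prove that $w^+(A')\le t^Cw(A')$.

Let $\HH$ be the Cameron--Martin space of $X$, let $\HH_0$ be the subspace of functions vanishing on $(-\infty,0]$, and let $(h_j)$ be an orthonormal basis of $\HH_0^\perp$. Put $S_0=\Cov(X_{A'}\mid\FF_0)$ and $y_j=h_j|_{A'}$. Then $\Cov(X_{A'})=S_0+\sum_jy_jy_j^\top$, and so
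\[
2\log\frac{w^+(A')}{w(A')}\le\sum_jy_j^\top S_0^{-1}y_j=\sum_j\min\{\|h\|^2:h\in\HH_0,\ h|_{A'}=y_j\}.
\]
Choose a smooth $\chi$, equal to $1$ on $[1,t]$ and supported in $[0,t+1]$, with $|\hat\chi(u)|\le C\min(t,|u|^{-1},|u|^{-3})$. Let $\Pi$ be multiplication by $\chi$. In the coordinates $\hat h/\sqrt f$, the kernel of $\Pi$ is $(2\pi)^{-1}\hat\chi(\xi-\eta)\sqrt{f(\eta)/f(\xi)}$. Thus
\[
\|\Pi-\Pi^*\|_{\rm HS}^2=\frac1{4\pi^2}\int|\hat\chi(u)|^2\int\Big(\frac{f(\eta+u)}{f(\eta)}+\frac{f(\eta)}{f(\eta+u)}-2\Big)d\eta\,du .
\]
For $|\eta|\ge2|u|$, the inner integrand is at most $Cu^2/\eta^2$ by (A4). By \eqref{fbounds}, the remaining $\eta$ contribute at most
\[
2\int_{|\eta|\le3|u|}f\cdot\sup_{|\eta|\le3|u|}\frac1f\le C(|u|+|u|^3).
\]
Hence $\|\Pi-\Pi^*\|_{\rm HS}^2\le C\log t$. The operator $\Pi$ is indeed bounded: since $|y-1|\le|y-1/y|$ for $y>0$, the same estimate shows that it differs from a bounded convolution by a Hilbert--Schmidt operator.

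The range of $\Pi$ lies in $\HH_0$, so $\Pi^*h_j=0$. Also, $\Pi h_j$ is admissible in the $j$th minimum. The sum of the minima is therefore at most $\sum_j\|(\Pi-\Pi^*)h_j\|^2\le C\log t$. This proves the first assertion. Iterating it gives $M_\theta(nt)\le(C(1+t)^CM_\theta(t))^n$, and the second follows as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(i)]
Write $\theta=\theta_c$. The convex function $u\mapsto\Lambda(u)-cu$ is negative on $(0,\theta)$ and vanishes at $\theta$, so $v>0$. Chernoff's bound with parameter $\theta/2$ gives \eqref{late}.

For the upper bound we use \eqref{union}. For $n\le(1-\epsilon)x/v$, take the parameter $\theta+\delta$, with $\delta$ so small that $\Lambda(\theta+\delta)-c(\theta+\delta)\le(1+\epsilon)v\delta$. Each such term is at most $Ce^{-\theta x-\epsilon^2\delta x}$. For larger $n$, take the parameter $\theta$. By \eqref{shiftup}, the $n$th term is at most $Ce^{-\theta x-(\kappa+o(1))n^\alpha}$. Summing and letting $\epsilon\to0$ gives the upper bound when $a\ne0$. When $a=0$, use $\theta$ for $n\le Kx$ and $\theta/2$ for $n>Kx$, with $K$ large. This gives $P(Q_0>x)\le Cxe^{-\theta x}$.

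For the lower bound, put
\[
S_t=L^0_t-ct,\quad\tau=\inf\{t:S_t\ge x\},\quad T=(1+\epsilon)x/v,\quad\delta=K(\log T)/T .
\]
For large $x$, we have $v\delta\le\Lambda(\theta+\delta)-c(\theta+\delta)\le2v\delta$. By Lemma \ref{past} and $Ee^{\theta S_T}\le1$,
\[
Ee^{(\theta+\delta)S_T}\ge kT^{Kv-C},\qquad E\big[e^{(\theta+\delta)S_T};\,\tau>T\big]\le e^{\delta x}=T^{Kv/(1+\epsilon)}.
\]
For a large fixed $K$, and large $x$, it follows that $E[e^{(\theta+\delta)S_T};\tau\le T]\ge1$.

On the other hand, $S_\tau=x$. Apply the first part of Lemma \ref{past} at discrete stopping times decreasing to $\tau$, and use Fatou's lemma. This gives
\[
E\big[e^{(\theta+\delta)S_T};\,\tau\le T\big]\le CT^Ce^{2v\delta T}e^{(\theta+\delta)x}P(\tau\le T).
\]
Thus $P(\tau\le T)\ge x^{-C_\epsilon}e^{-\theta x}$, which settles the case $a=0$. For $a\ne0$, apply \eqref{shiftlow} to this event and let $\epsilon\to0$.
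\end{proof}

\subsection{Service at the critical rate}

Here the tilt tends to zero as the time horizon grows, so we need a finite-horizon form of Proposition \ref{weak}.

\begin{lemma}\label{finite}
If $\theta\to0$ and $T\to\infty$ with $TG(\theta)\ge kT^\alpha$, then
\[
\log M_\theta(T)-p(0)\theta T\sim TG(\theta).
\]
\end{lemma}

\begin{proof}
Only the lower bound needs proof. Let $\alpha>1/2$. For fixed $\ell$, \eqref{super} and Jensen's inequality give
\[
\log M_\theta(T)-p(0)\theta T\ge\lfloor T/\ell\rfloor\big(\tfrac12\theta^2\Var L^0_\ell+O(\theta^3)\big).
\]
Now let $\ell\to\infty$.

Let $\alpha\le1/2$. Since $\int f_T=1$, Lemma \ref{lower} with $s=1$ gives
\[
\log M_\theta(T)-p(0)\theta T\ge\frac T{4\pi}\int\Xi\big(2\pi p(0)\theta f_T\big).
\]
By (A4), for each $\epsilon>0$ there is $K$ such that $f_T\ge(1-\epsilon)f$ on $|\xi|\ge K/T$. The right side is therefore at least
\[
T\big((1-\epsilon)^2D(p(0)\theta)-C_K\theta T^{-\alpha}\big).
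\]
We have $T^{\alpha-1}\le CG(\theta)$ and $G(\theta)\ge k\theta^{1/(1-\alpha)}$. Hence
\[
\frac{\theta T^{-\alpha}}{G(\theta)}\le C\theta\,G(\theta)^{-(1-2\alpha)/(1-\alpha)}\le C\theta^{\alpha^2/(1-\alpha)^2}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}(ii)]
The function $G$ is continuous and strictly increasing. So we may define $\theta_x\to0$ and $T_x,n_x\to\infty$ by
\[
n_x=\theta_xx=T_x^\alpha=T_xG(\theta_x).
\]
By \eqref{G}, $G(u\theta_x)/G(\theta_x)\to u^q$ for $u>0$. Put $\phi(s)=\sup_{u>0}(u-su^q)$. This function is continuous and decreases from $\infty$ to $0$. For $T=sT_x$, concavity in $\theta$ shows that the supremum in the definition of $R$ is $(\phi(s)+o(1))n_x$. That supremum is monotone in $T$, and so
\[
R(x)\sim n_x\min_{s>0}\big(\kappa s^\alpha+\phi(s)\big).
\]
Solving for $n_x$ by means of \eqref{G} gives the three orders of growth in the theorem.

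Fix $s>0$, and let $T=sT_x$ and $V_x=(L^0_T-cT)/x$. By Lemma \ref{finite},
\[
n_x^{-1}\log Ee^{un_xV_x}\to su^q,\qquad u>0 .
\]
Apply \eqref{tilt} with $qsu^{q-1}=1+\epsilon$, and let $\epsilon\to0$. This gives $P(V_x>1)\ge e^{-(\phi(s)+o(1))n_x}$. By \eqref{shiftlow},
\[
P(Q_0>x)\ge e^{-(\kappa s^\alpha+\phi(s)+o(1))n_x},
\]
which is the lower bound.

For the upper bound, we first check \eqref{late}. Take $\theta=n^{\alpha-1+\delta}$. Since $q>1$, we have $nG(\theta)=o(n^\alpha)$ for small $\delta>0$. So Chernoff's bound and \eqref{shiftup} give \eqref{late}.

Now split the sum in \eqref{union}. By \eqref{late}, the terms with $n\ge T_x/\epsilon$ contribute at most $\exp(-k\epsilon^{-\alpha}n_x)$ for large $x$. For the others, use a Chernoff parameter $u\theta_x$ with $u$ fixed. Each term with $n\le\epsilon T_x$ is at most $e^{-(\phi(\epsilon)+o(1))n_x}$. For $sT_x\le n\le s'T_x$ with $s\ge\epsilon$, we may also use \eqref{shiftup}, because $\theta_xT_x^{1-\alpha}=\theta_x/G(\theta_x)\to\infty$. Each of these terms is at most
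\[
e^{-(\kappa s^\alpha+\phi(s')+o(1))n_x}.
\]
The number of terms with $n\le T_x/\epsilon$ is $e^{o(n_x)}$. Take a fine partition of $[\epsilon,1/\epsilon]$, and then let $\epsilon\to0$.
\end{proof}

\subsection{Service below the critical rate}

\begin{proof}[Proof of Theorem \ref{phase}(iii)]
A function equal to $a$ on a long interval is admissible, so $J<\infty$. If $\int_0^t(p(a-h)-c)\ge1/2$, then $t\ge1$ and $t^{-1}\int_0^t|h|\ge c-p(a)$. By the embedding of $\HH_\alpha$ and scaling, $\|h\|_\alpha^2\ge kt^\alpha$. So $J>0$. We claim that, for each $y>0$,
\begin{equation}\label{ldp}
\limsup_{T\to\infty}T^{-\alpha}\log P\Big(\sup_{t\le T}(L_t-ct)\ge yT\Big)\le-Jy^\alpha .
\end{equation}

Write $X=Y+Z$ with independent summands, and let $\sigma^2=\Var Z_0$. By Lemma \ref{avg} at integer times, we may replace $L_t$ by $\int_0^tp_\sigma(a-Y_s)\,ds$. The error is at most $\epsilon T$, outside an event of exponentially small probability. It therefore suffices to bound $P(\Psi_T(Y)\ge y)$, where
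\[
\Psi_T(\omega)=T^{-1}\sup_{t\le T}\int_0^t\big(p_\sigma(a-\omega_s)-c\big)\,ds .
\]
By the ergodic theorem and Egorov's theorem, there is a set $S$ of paths with $P(Y\in S)\ge1/2$ and the following property. For each rational $z$, the averages $T^{-1}\int_0^Tp_\sigma(a-z-\omega_s)\,ds$ tend to $p(a-z)$ uniformly in $\omega\in S$. Let $0<u<Jy^\alpha$. By isoperimetry, outside an event of probability $e^{-uT^\alpha}$, we can write $Y=\omega_T+h_T$ with $\omega_T\in S$ and $\|h_T\|^2\le\|h_T\|_Y^2\le2uT^\alpha$.

Consider any sequence of such pairs with $T\to\infty$. We have
\[
h_T(Ts)=\int e^{i\eta s}v_T(\eta)\big(T^{\alpha-1}f(\eta/T)\big)^{1/2}d\eta,\qquad\int|v_T|^2\le2u .
\]
Pass to a subsequence along which $v_T$ converges weakly. The part with $|\eta|\le K$ converges boundedly for each $s$. By \eqref{fbounds}, the rest has squared $L^2$ norm at most $CK^{\alpha-1}$. Hence $h_T(T\cdot)$ converges in $L^2[0,1]$ to some $h\in\HH_\alpha$ with $\|h\|_\alpha^2\le2u$. Approximating $h$ by step functions with rational values, we get
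\[
\Psi_T(\omega_T+h_T)\to\sup_{t\le1}\int_0^t\big(p(a-h(s))-c\big)\,ds .
\]
This limit is less than $y$. Otherwise $h(y\,\cdot)$ would be admissible in the definition of $J$, and $J\le uy^{-\alpha}$. So $P(\Psi_T(Y)\ge y)\le e^{-uT^\alpha}$ for large $T$, which proves \eqref{ldp}.

Applying \eqref{ldp} with a service rate in $(p(a),c)$ gives \eqref{late}. Hence the times $t\ge Kx$ contribute at most $\exp(-kK^\alpha x^\alpha)$ to $P(Q_0>x)$, for large $x$. For the remaining times use \eqref{ldp} with $T=Kx$ and $y=1/K$. Taking $K$ large gives the upper bound.

By dilation and density, there are $h\in C_c^\infty$ and $t>0$ such that
\[
\tfrac12\|h\|_\alpha^2\le J+\epsilon,\qquad\int_0^t\big(p(a-h(s))-c\big)\,ds>1 .
\]
Let $\tilde P$ be the law of $X+h(\cdot/x)$. By Lemma \ref{avg} and the ergodic theorem, $\tilde P(L_{tx}-ctx>x)\to1$. By \eqref{norms}, the relative entropy of $\tilde P$ with respect to $P$ is at most $(J+\epsilon+o(1))x^\alpha$. The inequality $\log P(S)\ge-(\mathrm{Ent}(\tilde P|P)+\log2)/\tilde P(S)$, valid for every event $S$, now gives the lower bound.
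\end{proof}

\section{Example: local time storage from a fractional Ornstein--Uhlenbeck process}

Let $1/2\le H<1$ and
\[
f(\xi)=\frac{\sin\pi H}\pi\,\frac{|\xi|^{1-2H}}{1+\xi^2}.
\]
For $H=1/2$ the process is Markov. For $H>1/2$, assumptions (A1), (A2) and (A4) hold with $\alpha=2-2H$ and $b=\pi^{-1}\sin\pi H$. Fix $H>1/2$ and $a\ne0$. By Theorem \ref{phase}, $-\log P_d(Q^*>x)$ is asymptotic to a positive multiple of
\[
\begin{cases}
x,&c>p(0),\\
x^{(4-4H)/(3-2H)},&c=p(0),\ H<3/4,\\
x^{2/3}(\log x)^{-1/3},&c=p(0),\ H=3/4,\\
x^{(2-2H)/(4H^2-6H+3)},&c=p(0),\ H>3/4,\\
x^{2-2H},&p(a)<c<p(0).
\end{cases}
\]
The transition occurs when the load $p(a)/c$ equals $e^{-a^2/2}$. The critical constants follow from \eqref{G} by an elementary minimisation. For instance, when $H<3/4$,
\[
R(x)\sim(1+\alpha)\kappa\Big(\frac{x^2}{2\alpha\kappa\Sigma}\Big)^{\alpha/(1+\alpha)} .
\]

At the level $a=0$ the tail is exponential for every stable $c$. This includes $H\ge3/4$, where $\Var L_T/T\to\infty$. The memory is then visible in heavy traffic. Since $G(\theta_c)=(c-p(0))\theta_c$, formula \eqref{G} shows that, as $c\downarrow p(0)$, we have $\theta_c\sim2(c-p(0))/\Sigma$ if $H<3/4$. If $H>3/4$, then $\theta_c$ is asymptotic to a positive multiple of $(c-p(0))^{(2H-1)/(2-2H)}$.

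\section{Further examples}

Roughness and memory can be chosen separately. For any $H,\alpha\in(0,1)$, the spectral density proportional to $|\xi|^{\alpha-1}(1+\xi^2)^{-H-\alpha/2}$ satisfies (A1), (A2) and (A4). The critical service rate and all the exponents in Theorem \ref{phase} are then independent of $H$.

Finally, let $0<w<1$ and
\[
F(d\xi)=\frac{(1-w)\,d\xi}{\pi(1+\xi^2)}+w\,\nu(d\xi),
\]
where $\nu$ is a symmetric singular probability measure on $[-1,1]$ without atoms. Then $X$ is an Ornstein--Uhlenbeck process plus an independent process with smooth paths. Take $a=0$. For every $c>p(0)$ the queue is stable and has isolated excursions. By Theorem \ref{rate}, however, the tail of $Q_0$ decays more slowly than any exponential throughout the range $p(0)<c\le p(0)/\sqrt{1-w}$.

\end{document}
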